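# A Lipschitz Form of Attouch's Theorem in Every Banach Space

Claude

*Autonomous unpublished manuscript*

*If the subdifferentials of two proper lower semicontinuous convex functions on a real Banach space have graphs that are ε-close on a large enough bounded set, then, up to an additive constant, the functions are O(ε)-close for the distance of Attouch and Wets. The constants do not depend on the space. The proof joins any two points of such a graph by arbitrarily fine chains whose length is at most three times their distance. Chains cannot be replaced by curves: on every space that contains $\ell_1$, some subdifferential has a graph that is not rectifiably connected.*

Let $X$ be a real Banach space. We write $\Gamma_0(X)$ for the proper lower semicontinuous convex functions on $X$, and $G_f\subset X\times X^*$ for the graph of the subdifferential of $f\in\Gamma_0(X)$. Attouch and Wets [5] compare two such functions by means of

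$$f^\#(x,v):=\inf_{u\in X}\Big[f(x+u)+\tfrac12\|u\|^2-\langle v,u\rangle\Big],\qquad d^\#_\rho(f,g):=\sup_{B_\rho}|f^\#-g^\#|,$$

where $B_\rho:=\{(x,v):\|x\|\le\rho,\ \|v\|\le\rho\}$. This is their distance of order 2 and parameter 1. It makes conjugation an isometry on every reflexive space, and thereby extends one part of their Hilbert space theory [4].

Another part of that theory compares functions with their subdifferentials. The graph $G_f$ determines $f$ up to a constant [16], and Attouch's theorem [1, 2] says that it does so continuously. In a Hilbert space the dependence is Lipschitz, because the resolvent can be integrated along a segment, cf. [4]. What makes this possible is Minty's bi-Lipschitz parametrization of the graph [14]. Convergence on bounded subsets of Banach spaces is studied in [3, 7, 15], and the connectedness of $G_f$ in [9], but we know of no Lipschitz estimate for a general space.

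We prove such an estimate in every Banach space, with absolute constants (Theorem 6). It rests on a discrete substitute for Minty's parametrization (Theorem 2). We then show that, in this generality, the substitute has to be discrete (Theorem 9).

For $z=(x,v)\in X\times X^*$ let

$$\|z\|:=\|x\|+\|v\|,\qquad q(z):=\langle v,x\rangle,\qquad r(z):=\tfrac12\|x\|^2+\tfrac12\|v\|^2+q(z).$$

Then

$$|q(z)|\le\tfrac14\|z\|^2\le r(z)-q(z),\qquad (\|x\|-\|v\|)^2\le 2r(z).\tag{1}$$

A set $G\subset X\times X^*$ is *monotone* if $q(z-z')\ge0$ for all $z,z'\in G$. Following Simons [17], we call it *quasidense* if $\inf_{z\in G}r(z-p)=0$ for every $p\in X\times X^*$. Maximal monotone operators on reflexive spaces have quasidense graphs. In any Banach space, $G_f$ is closed, monotone and quasidense [17, Theorem 2.14].

Quasidensity is the geometric content of the duality formula in [5, Proposition 2]. Indeed, for $p=(x,v)$,

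$$f^\#(x,v)+(f^*)^\#(v,x)-\langle v,x\rangle=\inf_{z=(y,y^*)}\Big\{\big[f(y)+f^*(y^*)-q(z)\big]+r(z-p)\Big\}.$$

That formula says that the left side is zero. Both terms on the right are nonnegative, and the first vanishes exactly on $G_f$. Our first step is to read $f^\#$ off the graph.

**PROPOSITION 1.** *Suppose $f\in\Gamma_0(X)$, $p=(x,v)$, $\xi=(u,w)$ and $p+\xi\in G_f$. Then*

$$0\le f(x+u)+\tfrac12\|u\|^2-\langle v,u\rangle-f^\#(p)\le r(\xi).\tag{2}$$

*Moreover, if $\rho>0$, $p\in B_\rho$ and $G_f$ meets $B_\rho$, then $\xi\in B_{5\rho}$ as soon as $r(\xi)$ is small enough.*

*Proof.* The first inequality holds by definition. For every $u'\in X$, the subgradient inequality at $x+u$ gives

$$f(x+u')+\tfrac12\|u'\|^2-\langle v,u'\rangle\ \ge\ f(x+u)-\langle v+w,u\rangle-\tfrac12\|w\|^2,$$

and this is the second.

Now take $a\in G_f\cap B_\rho$. Since $a-p\in B_{2\rho}$ and $q(\xi-(a-p))\ge0$, we have $-q(\xi)\le2\rho\|\xi\|+4\rho^2$. By (1),

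$$\|\xi\|\le4\rho+(32\rho^2+4r(\xi))^{1/2},\qquad \big|\,\|u\|-\|w\|\,\big|\le(2r(\xi))^{1/2}.$$

It remains to note that $4+\sqrt{32}<10$. ∎

In a Hilbert space, a short path between two points of a maximal monotone graph is obtained by applying the resolvent to the segment between them. For other norms the resolvent need not be Lipschitz, and it may not exist. We therefore take one approximate resolvent step at a time, and after each step aim again at the endpoint. The recursion resembles Halpern's anchored iteration [11], with the weights in reverse order.

**THEOREM 2.** *Suppose $X$ is a Banach space and $G\subset X\times X^*$ is closed, monotone and quasidense. Let $a,b\in G$ and $d=b-a$. For every $N\ge1$ there are points $a=z_0,z_1,\dots,z_N=b$ of $G$ whose increments $\Delta_k=z_{k+1}-z_k$ satisfy*

$$\sum_k q(\Delta_k)+\frac1{36}\sum_k\Big\|\Delta_k-\frac dN\Big\|^2\le\frac{q(d)}N\tag{3}$$

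*and*

$$\sum_k\|\Delta_k\|\le\|d\|+4\sqrt{q(d)}\le3\|d\|.\tag{4}$$

*In particular, $\|\Delta_k\|\le4\|d\|/\sqrt N$ for all $k$.*

*Proof.* For any point $p$ and any $0<\theta<1$, there is $\xi$ such that

$$p+\xi\in G,\qquad \theta\|\xi\|^2\le-4q(\xi).$$

If $p\in G$, take $\xi=0$. Otherwise take $p+\xi\in G$ with $4r(\xi)\le(1-\theta)\operatorname{dist}(p,G)^2$ and use (1).

Suppose $z_k$ has been chosen and $n:=N-k\ge2$. Put $D_k=b-z_k$. Apply the preceding observation with $p=z_k+D_k/n$ and $\theta=(n-1)/n$ to obtain $\xi_k$, and let $z_{k+1}=p+\xi_k$. Thus

$$\Delta_k=\frac1nD_k+\xi_k,\qquad D_{k+1}=\frac{n-1}nD_k-\xi_k.\tag{5}$$

The last step is $z_N=b$, for which we set $\xi_{N-1}=0$. When $q$ is expanded in the following sum, the mixed terms cancel:

$$q(\Delta_k)+\frac{q(D_{k+1})}{n-1}=\frac{q(D_k)}n+\frac n{n-1}\,q(\xi_k)\le\frac{q(D_k)}n-\frac14\|\xi_k\|^2.$$

Adding these inequalities and using $\Delta_{N-1}=D_{N-1}$, we obtain

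$$\sum_kq(\Delta_k)+\frac14\sum_k\|\xi_k\|^2\le\frac{q(d)}N.\tag{6}$$

Since $q(\Delta_k)\ge0$, it follows that $\sum\|\xi_k\|\le2\sqrt{q(d)}$. By (5),

$$\|\Delta_k\|+\|D_{k+1}\|\le\|D_k\|+2\|\xi_k\|,$$

and summation gives (4).

It also follows from (5) that

$$\Delta_k-\frac dN=\xi_k-\sum_{j<k}\frac{\xi_j}{N-1-j}.$$

The dual form of Hardy's inequality [12, Theorem 331] states that $\sum_{n\ge1}(\sum_{i\ge n}c_i/i)^2\le4\sum_ic_i^2$ for $c_i\ge0$. With $c_i=\|\xi_{N-1-i}\|$ for $1\le i<N$, it yields

$$\sum_k\|\Delta_k-d/N\|^2\le9\sum_k\|\xi_k\|^2.$$

Together with (6), this proves (3). ∎

Maximal monotonicity alone would not suffice. The operator on $c_0$ constructed in [8] (see also [19]) is maximal monotone, and its domain lies on both sides of a slab that it does not meet.

Iteration of Theorem 2 produces paths that fall short of being rectifiable by as little as one wishes.

**COROLLARY 3.** *Suppose $G$ is as in Theorem 2, and $\phi:[0,\infty)\to[0,\infty)$ is nondecreasing with $\phi(s)/s\to0$ as $s\downarrow0$. Then any two points of $G$ are joined by a continuous path in $G$ whose image has Hausdorff $\phi$-measure zero.*

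*Proof.* Let $\gamma_0$ parametrize the segment $[a,b]$ affinely on $[0,1]$, where $d=b-a\ne0$. Obtain $\gamma_{j+1}$ from $\gamma_j$ by replacing each link with a chain of $N_j\ge4$ links from Theorem 2, traversed in equal times. Let $h_j$ be the duration of a link of $\gamma_j$.

By (3), the nonnegative numbers $\int q(\gamma_j')$ do not increase, and $\|\gamma'_{j+1}-\gamma'_j\|_{L^2}\le3\|d\|$. As $\gamma_{j+1}-\gamma_j$ vanishes at the nodes of $\gamma_j$, the paths converge uniformly. Their limit $\gamma$ lies in $G$, since all the nodes do. If $I$ is the time interval of a link of $\gamma_j$, then

$$\operatorname{diam}\gamma(I)\le h_j^{1/2}\Big(\|\gamma_j'\|_{L^2(I)}+2\sum_{i\ge j}2^{j-i}\|\gamma'_{i+1}-\gamma'_i\|_{L^2(I)}\Big).$$

Hence $\sum_I(\operatorname{diam}\gamma(I))^2\le C_j^2h_j$, where $C_j=(3j+13)\|d\|$. Each of these diameters is at most $C_jh_j^{1/2}$, and their sum is at most $C_j$. Since $C_j$ does not depend on the numbers $N_i$, we can make $h_j$ so small that the diameters are at most $1/j$ and $\sum_I\phi(\operatorname{diam}\gamma(I))\le1/j$. ∎

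We now integrate along the chains.

**PROPOSITION 4.** *Suppose $f,g\in\Gamma_0(X)$, $a,b\in G_f$, $d=b-a$ and $\varepsilon>0$. Suppose that to every $z=(x,v)\in G_f$ with $\|z-a\|+\|z-b\|\le3\|d\|$ there is assigned a point $(x',v')\in G_g\cap(z+B_\varepsilon)$, and put*

$$\Theta(z):=g(x')-f(x)-\langle v,x'-x\rangle.$$

*Then*

$$|\Theta(b)-\Theta(a)|\le\varepsilon\|d\|+7\varepsilon\sqrt{q(d)}+2\varepsilon^2.$$

*Proof.* Consider two such points $z_i=(x_i,v_i)$, $i=0,1$, with assigned points $z_i+(h_i,k_i)$. Write $z_1-z_0=\Delta=(\Delta x,\Delta v)$. We have

$$g(x_1')-g(x_0')\le\langle v_1+k_1,\Delta x+h_1-h_0\rangle,\qquad f(x_1)-f(x_0)\ge\langle v_0,\Delta x\rangle.$$

Therefore

$$\begin{aligned}\Theta(z_1)-\Theta(z_0)&\le q(\Delta)+\langle k_1,\Delta x\rangle-\langle\Delta v,h_0\rangle+\langle k_1,h_1-h_0\rangle\\&\le q(\Delta)+\varepsilon\|\Delta\|+2\varepsilon^2.\end{aligned}$$

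By (4), this applies to every link of the chain in Theorem 2. Summing, we get

$$\Theta(b)-\Theta(a)\le\frac{q(d)}N+\varepsilon\big(\|d\|+4\sqrt{q(d)}\big)+2N\varepsilon^2.$$

Let $N$ be the least positive integer with $N\varepsilon\ge\sqrt{q(d)/2}$. The required upper bound follows because $4+2\sqrt2<7$. Exchanging $a$ and $b$ gives the lower bound. ∎

*Remark 5.* Suppose the assignment is defined on all of $G_f$, with $\|x'-x\|\le\alpha$ and $\|v'-v\|\le\beta$. Multiply the norm of $X$ by $\sqrt{\beta/\alpha}$ and take $\varepsilon=\sqrt{\alpha\beta}$. For $d=(d_x,d_v)$ we obtain

$$|\Theta(b)-\Theta(a)|\le\beta\|d_x\|+\alpha\|d_v\|+7\sqrt{\alpha\beta\,q(d)}+2\alpha\beta.$$

The inequality persists in the limit when $\alpha$ or $\beta$ is zero. For $\alpha=0$ it says that $g-f$ is $\beta$-Lipschitz on the domain of $\partial f$, as in the integration theorem of Thibault and Zagrodny [18]. What is new is that points and slopes may be perturbed together.

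**THEOREM 6.** *Suppose $X$ is a Banach space, $f,g\in\Gamma_0(X)$, $\rho>0$, and $(x_0,v_0)\in G_f\cap B_\rho$.*

(a) *If $0<\varepsilon\le\rho$ and $G_f\cap B_{28\rho}\subset G_g+B_\varepsilon$, then*

$$d^\#_\rho(f+c,g)\le100\,\rho\,\varepsilon.$$

*Here $c=g(x_0')-f(x_0)-\langle v_0,x_0'-x_0\rangle$, where $(x_0',v_0')$ is any point of $G_g$ in $(x_0,v_0)+B_\varepsilon$.*

(b) *Conversely, if $G_g$ meets $B_\rho$ and $\varepsilon>(2\,d^\#_{6\rho}(f+c,g))^{1/2}$ for some real $c$, then $G_f\cap B_\rho\subset G_g+B_\varepsilon$.*

*Proof.* (a) Let $a=(x_0,v_0)$. Assign to each $z\in G_f\cap B_{28\rho}$ a point of $G_g\cap(z+B_\varepsilon)$, using $(x_0',v_0')$ for $a$. Thus $\Theta(a)=c$.

Fix $p\in B_\rho$. By quasidensity and Proposition 1, there is $b=p+\xi\in G_f$ with $\xi=(u,w)\in B_{5\rho}$ and $r(\xi)$ as small as we please. Then $b\in B_{6\rho}$ and $d=b-a\in B_{7\rho}$. Every $z$ with $\|z-a\|+\|z-b\|\le3\|d\|$ satisfies $2\|z\|\le2\rho+12\rho+42\rho$, and so belongs to $B_{28\rho}$. Proposition 4 gives

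$$|\Theta(b)-c|\le63\rho\varepsilon+2\varepsilon^2.$$

Let $b+(h,k)$ be the point assigned to $b$. We have

$$r(\xi+(h,k))\le r(\xi)+20\rho\varepsilon+2\varepsilon^2.$$

By (2), applied to both $f$ and $g$, the right side also bounds the distance from $g^\#(p)-f^\#(p)$ to

$$\Theta(b)+\langle w,h\rangle+\tfrac12\|u+h\|^2-\tfrac12\|u\|^2.$$

This last number differs from $\Theta(b)$ by at most $10\rho\varepsilon+\varepsilon^2/2$. Letting $r(\xi)\to0$, we find

$$|g^\#(p)-f^\#(p)-c|\le93\rho\varepsilon+\tfrac92\varepsilon^2\le100\rho\varepsilon.$$

(b) We may assume $c=0$. Let $(x,v)\in G_f\cap B_\rho$. Take $(x',v')=(x,v)+\xi\in G_g$ with $\xi\in B_{5\rho}$ and $r(\xi)$ small. The definition of the approximates and the subgradient inequality give

$$\begin{aligned}f^\#(x',v)&\ge f(x)+\langle v,x'-x\rangle,& f^\#(x,v')&\le f(x),\\ g^\#(x,v')&\ge g(x')-\langle v',x'-x\rangle,& g^\#(x',v)&\le g(x').\end{aligned}$$

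Combining the four inequalities, we get $-q(\xi)\le2d^\#_{6\rho}(f,g)<\varepsilon^2$. By (1), $\xi\in B_\varepsilon$ once $r(\xi)$ is small enough. ∎

*Remark 7.* Square root estimates such as (b) are familiar, see [4, 6]; we include it to have both directions with absolute constants. Neither exponent can be improved, even on the real line. For $f=0$ and $g(x)=\varepsilon x$, the least value of $d^\#_\rho(f+c,g)$ is $2\rho\varepsilon$. If $f(x)=x^2/2$ and $g$ is its piecewise affine interpolant on $\varepsilon\mathbb Z$, then $0\le g-f\le\varepsilon^2/8$, whereas $(\varepsilon/4,\varepsilon/4)\notin G_g+B_\delta$ for $\delta<\varepsilon/4$. Thus the two exponents are the same in an arbitrary Banach space as on the line. When $X$ is reflexive, the isometry of [5] carries the bound in (a) over to $d^\#_\rho(f^*-c,g^*)$.

In finite dimensions, the chains of Theorem 2 accumulate on a path of length at most $3\|d\|$. In the rest of this note we show that in general no path of finite length need exist.

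We call a *cutoff* any function $h\circ\Lambda$, where $\Lambda:X\to\mathbb R^k$ is linear and continuous, and $h:\mathbb R^k\to[0,1]$ is smooth with bounded first and second derivatives. We write $P\prec O$ if some cutoff is 1 on $P$ and 0 outside $O$. By mollification, this holds whenever $\Lambda(P)$ and $\Lambda(X\setminus O)$ are at positive distance for some $\Lambda$. Lebesgue measure is denoted by $|\cdot|$.

The next proposition makes a sequence of cutoffs disjoint in such a way that no path can advance far inside the transition regions. Sets that are small on all curves in this sense are a standard tool in the differentiability theory of Lipschitz maps, cf. [13].

**PROPOSITION 8.** *Suppose $t\in X^*$, $\|t\|\le1$, $m,\eta>0$, and $P_i\prec O_i$ for a finite or infinite sequence of indices $i$. There are cutoffs $\chi_i$, vanishing outside $O_i$ and satisfying $\chi_i\chi_j=0$ for $i\ne j$, and integers $M_i$, with the following property. For every $m$-Lipschitz path $x:[0,1]\to X$ there are sets $S_i\subset[0,1]$ and a Borel set $E\subset\mathbb R$, with $|E|\le\eta$, such that*

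(i) *$S_i$ is a union of at most $M_i$ closed intervals, and $\chi_i(x(s))=1$ on $S_i$;*

(ii) *if $x(s)\in P_i$ and $t(x(s))\notin E$, then $s\in S_j$ for some $j\le i$.*

*Proof.* Let $F_i$ be a cutoff that is 1 on $P_i$ and 0 outside $O_i$. Let $\beta:\mathbb R\to[0,1]$ be smooth, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. For integers $N_i$ to be chosen, put

$$g_i=F_i-\tfrac12-\tfrac14\sin(N_it),\qquad\chi_i=\beta(N_ig_i)\prod_{j<i}\beta(-N_jg_j).$$

These cutoffs vanish outside $O_i$, and their pairwise products are zero.

Let $E_i$ be the compact set of values taken by $t(x(s))$ where $|g_i(x(s))|\le2/N_i$. Divide $[0,1]$ into $N_i$ equal intervals. On any one of them, $F_i(x(s))$ varies by $O(1/N_i)$, and $N_it(x(s))$ stays in an interval of length $m$. The condition on $g_i$ then confines $\sin(N_it)$ to an interval of length $O(1/N_i)$, and hence $N_it$ to a set of measure $O(N_i^{-1/2})$. It follows that $|E_i|=O(N_i^{-1/2})$, with a constant that depends only on $m$ and $F_i$. Choose $N_i$ so that $|E_i|\le2^{-i}\eta$ for all paths, and let $E=\bigcup E_i$.

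Choose $M_i$ so large that, for every $j\le i$ and every $m$-Lipschitz path, $g_j(x(s))$ varies by at most $1/N_j$ on intervals of length $1/M_i$. Let $S_i$ be the union of those intervals $[k/M_i,(k+1)/M_i]$ on which $\chi_i(x(s))\equiv1$.

Under the hypotheses of (ii), $g_i(x(s))>0$ and $|g_j(x(s))|>2/N_j$ for all $j$. If $j$ is the first index with $g_j(x(s))>0$, then $j\le i$ and $s\in S_j$. ∎

**THEOREM 9.** *Suppose the Banach space $X$ contains an isomorphic copy of $\ell_1$. Then there are $f\in\Gamma_0(X)$ and two points of $G_f$ that are not joined by any rectifiable path in $G_f$.*

The idea is to superpose $m$ layers of ripples, each of which forces either the point or the slope to move at a speed of order $\theta$. One coordinate of $\ell_1$ can follow all the layers at once, but its use leaves a record in the position, and each layer is placed at the first scale where that record is small. A rectifiable path must then pay for the layers separately, at a total cost of order $m\theta$. Convexity costs only $m\theta^2$.

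*Proof.* It is enough to treat $\ell_1$. If $f$ is extended by $+\infty$ from a closed subspace, restriction of functionals is a Lipschitz map of the new graph onto the old one, by the Hahn–Banach theorem.

Fix a smooth nonconstant function $\psi$ of period 1, with $|\psi''|\le\frac12$, such that the sets $\{\psi''>0\}$ and $\{\psi''<0\}$ are at a positive distance $2\zeta$. Put

$$\alpha=\int_0^1|\psi''|\in(0,\tfrac12],\qquad\Psi(\omega)=\int_0^\omega(\alpha-|\psi''|).$$

Then $\Psi$ is periodic and its oscillation is at most 1. In the first four steps we fix an integer $m\ge8$ and set $\theta=m^{-2/3}$.

*Step 1: the coordinates.* An *$n$-slot* is an interval $[i4^{-n},(i+1)4^{-n}]\subset[0,1]$ with $i$ an integer. An *$n$-interval* is an interval that is a nonempty union of $n$-slots. Let $T_m$ be the tree of all sequences, of length at most $m$, of triples $(n,W,\kappa)$, where $n\ge1$, $W$ is an $n$-slot and $\kappa=\pm1$. Let $X_m=\mathbb R\oplus_1\ell_1(T_m)$, with points $x=(t,\sigma)$ and unit vectors $e_\tau$, $\tau\in T_m$.

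A *pair* $(\nu,n)$ consists of a node $\nu$ of length less than $m$ and an integer $n\ge1$. Its *children* are the finitely many nodes $\nu^\frown(n,W,\kappa)$. For each pair and each $n$-interval $J$, define continuous linear functionals by

$$\begin{aligned}y_{\nu,n}(e_\tau)&=\kappa&&\text{if $\tau$ begins with some }\nu^\frown(n,W,\kappa),\\R_{\nu,n,J}(e_\tau)&=1+\alpha\kappa&&\text{if $\tau$ begins with some }\nu^\frown(n',W,\kappa),\ n'\ge n,\ W\subset J.\end{aligned}$$

They vanish on the other unit vectors and on the $t$-axis. Note that $\sum_{\nu,n}|y_{\nu,n}(x)|\le m\|x\|$. Let

$$P_{\nu,n}=\{x:\ m|R_{\nu,n,J}(x)|\le|J|+\operatorname{dist}(t,J)\ \text{ for all $n$-intervals }J\},$$

and define $O_{\nu,n}$ in the same way with the right side doubled. There are finitely many $n$-intervals, each of positive length, so $P_{\nu,n}\prec O_{\nu,n}$.

*Step 2: the function.* Fix positive numbers $\eta_\nu$ and $\eta_{\nu,n}$ whose total sum is at most $1/m$. By induction on length, we attach to each node and each pair a cutoff $\chi$ and an integer $M$. For each $m$-Lipschitz path we also obtain a set $S$, a union of at most $M$ closed intervals, on which $\chi(x(s))=1$. Only the sets $S$ depend on the path.

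At the root take $\chi=1$, $M=1$ and $S=[0,1]$. Suppose that a node $\nu$ of length less than $m$ has been treated. Choose $n_\nu$ so that

$$8M_\nu2^{-n_\nu}\le\eta_\nu.\tag{7}$$

Apply Proposition 8 to $P_{\nu,n}\prec O_{\nu,n}$, $n\ge n_\nu$, with $\eta=\eta_\nu$. Multiply the resulting cutoffs by $\chi_\nu$, intersect the sets with $S_\nu$, and add $M_\nu$ to the integers. This defines $\chi_{\nu,n}$, $S_{\nu,n}$ and $M_{\nu,n}$. For $n<n_\nu$ take $\chi_{\nu,n}=0$, $S_{\nu,n}=\emptyset$ and $M_{\nu,n}=1$.

Next, for each $n$, let $\Lambda$ list $t$, $y_{\nu,n}$, and the finitely many functionals on which $\chi_{\nu,n}$ depends. For $0<\delta\le1$ put

$$\omega_{\nu,n}=\frac{y_{\nu,n}-\theta t}\delta,\qquad\pi_{\nu,n}=\delta^2\chi_{\nu,n}\,\psi(\omega_{\nu,n})+K\delta\,\|\Lambda x\|_2^2.$$

If $K$ is large enough, independently of $\delta$, then

$$D^2\pi_{\nu,n}=\chi_{\nu,n}\,\psi''(\omega_{\nu,n})\,(y_{\nu,n}-\theta t)^{\otimes2}+H_{\nu,n},\tag{8}$$

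where the bilinear form $H_{\nu,n}(x)$ is positive semidefinite and has norm $O(\delta)$, uniformly in $x$. Choose $\delta=\delta_{\nu,n}$ so small that

$$\|H_{\nu,n}\|\le\eta_{\nu,n},\qquad M_{\nu,n}\delta_{\nu,n}\le\eta_{\nu,n},\qquad\pi_{\nu,n}\ge-\eta_{\nu,n},$$

$$|\pi_{\nu,n}(x)|+\|D\pi_{\nu,n}(x)\|\le\eta_{\nu,n}(1+\|x\|^2).$$

Finally, for a child $\tau=\nu^\frown(n,W,\kappa)$ let

$$\begin{aligned}P_\tau&=\{x:\ t\in W,\ \operatorname{dist}(\omega_{\nu,n}(x),\{\kappa\psi''<0\})\ge\zeta\},\\O_\tau&=\{x:\ \operatorname{dist}(t,W)\le4^{-n},\ \kappa\psi''(\omega_{\nu,n}(x))\ge0\}.\end{aligned}$$

Then $P_\tau\prec O_\tau$, and the sets $P_\tau$ of the children of $(\nu,n)$ cover $\{0\le t\le1\}$. Apply Proposition 8 to these sets with $\eta=\eta_{\nu,n}$. Multiply by $\chi_{\nu,n}$, intersect with $S_{\nu,n}$, and add $M_{\nu,n}$. This defines $\chi_\tau$, $S_\tau$ and $M_\tau$, and completes the induction.

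Set

$$f_m=\tfrac12m\theta^2t^2+\tfrac12\sum_{\nu,n}y_{\nu,n}^2+\sum_{\nu,n}\pi_{\nu,n}.$$

This function is continuously differentiable. At any point, and for each length of $\nu$, at most one $\chi_{\nu,n}$ is nonzero, so $\sum\chi_{\nu,n}\le m$. By (8), as quadratic forms,

$$D^2\pi_{\nu,n}\ge-\chi_{\nu,n}\,(y_{\nu,n}^2+\theta^2t^2).$$

The first two terms of $f_m$ therefore remain convex after any finite number of the $\pi_{\nu,n}$ are added. Hence $f_m$ is convex. Also,

$$f_m\ge-1/m,\qquad f_m(t,0)\le\tfrac12m^{-1/3}t^2+(1+t^2)/m.\tag{9}$$

*Step 3: a Lipschitz path meets all the layers.* Let $x(s)=(t(s),\sigma(s))$ be an $L$-Lipschitz path in $X_m$, with $L\le m$, $t(0)=0$, $t(1)=1$ and $0\le t(s)\le1$. Put $b_\tau=\max_s|\sigma_\tau(s)|$. Length in $\ell_1$ is the sum of the variations of the coordinates, so

$$\sum_\tau b_\tau\le\|\sigma(0)\|+L<\infty.$$

Fix a node $\nu$ of length less than $m$. Let $\mu_n$ be the measure that has a mass $2b_\tau$ at the midpoint of $W$ for every $\tau$ beginning with some $\nu^\frown(n',W,\kappa)$, $n'\ge n$. Then $\|\mu_n\|\to0$, and $|R_{\nu,n,J}(x(s))|\le\mu_n(J)$ for all $s$.

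If $x(s)\notin P_{\nu,n}$, then $t(s)$ lies in an interval $J'$ with $m\mu_n(J')>|J'|$. By the weak type inequality for the Hardy–Littlewood maximal function, all such values of $t$ lie in an open set of measure at most $3m\|\mu_n\|$. Choose $n=n_\nu^*\ge n_\nu$ so that this is at most $\eta_\nu$.

Let $E_m$ be the union of these open sets and of all the exceptional sets supplied by Proposition 8. Then $|E_m|\le2/m$.

From now on we discard the pairs $(\nu,n)$ with $n>n_\nu^*$, together with all their descendants. Finitely many pairs remain. For a given $s$, those with $s\in S_{\nu,n}$ form a sequence

$$(\nu_0,n_0),\dots,(\nu_{\ell-1},n_{\ell-1}),\qquad\ell=\ell(s)\le m,$$

in which $\nu_0$ is the root and each node is a child of the preceding pair. By Proposition 8(ii),

$$\ell(s)=m\quad\text{whenever }t(s)\notin E_m.\tag{10}$$

We complete the sequence with a child $\nu_\ell$ of its last pair. Take the child with $s\in S_{\nu_\ell}$ if there is one, and otherwise any child with $x(s)\in O_{\nu_\ell}$. If $\ell=0$, take the root. In all cases $x(s)\in O_{\nu_j}$ for $1\le j\le\ell$.

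For each remaining node $\nu$ of length less than $m$, we now select disjoint intervals, called its *windows*. Start with the components of $S_\nu$, and let $n$ run from $n_\nu$ to $n_\nu^*$. From each interval still present that meets $S_{\nu,n}$, remove the closed interval between its first and last points in $S_{\nu,n}$; this is a window of order $n$. These points exist because the sets $S_{\nu,n}$ are closed and pairwise disjoint.

The windows of $\nu$ cover the remaining sets $S_{\nu,n}$. A window of order $n$ has both endpoints in $S_{\nu,n}$, and it meets no $S_{\nu,n'}$ with $n'<n$. There are at most $2^nM_\nu$ windows of order $n$.

For a window $I$ of order $n$, let $J_I$ be the union of the $n$-slots at distance at most $4^{-n}$ from $t(I)$, and put $R_I=R_{\nu,n,J_I}$. Then $|J_I|\le L|I|+4\cdot4^{-n}$. At both endpoints of $I$ the path is in $O_{\nu,n}$, so $|R_I|\le2|J_I|/m$ there. Windows of nodes of the same length are disjoint. Summing over all windows and using (7), we obtain

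$$\sum_I\Big|\int_IR_I(x'(s))\,ds\Big|\le\frac4m(mL+1)\le4L+1.\tag{11}$$

Here $x'(s)$ exists almost everywhere, as it does for any Lipschitz path in $\ell_1$.

*Step 4: the cost of the layers.* Suppose in addition that every function $v_\tau(s):=Df_m(x(s))e_\tau$ is $L$-Lipschitz.

Fix $s$. For $j<\ell$, write $y_j,\omega_j,\delta_j$ for the objects attached to $(\nu_j,n_j)$, and $\kappa_j$ for the sign in the last triple of $\nu_{j+1}$. Define

$$\varphi_s=\sum_{j<\ell}(\kappa_j+\alpha)\,y_j-\sum_{I\ni s}R_I.$$

We claim that $\|\varphi_s\|\le3$. For $j<\ell$, exactly one window $I_j$ of $\nu_j$ contains $s$. Its order is at most $n_j$. The slot in the last triple of $\nu_{j+1}$ is within $4^{-n_j}$ of $t(s)$, and so is contained in $J_{I_j}$. Consequently $(\kappa_j+\alpha)y_j-R_{I_j}$ vanishes on $e_\tau$ if $\tau$ begins with $\nu_{j+1}$. It also vanishes if $\tau$ does not begin with $\nu_j$, and its norm is at most $2(1+\alpha)\le3$. The only other possible term comes from a window of $\nu_\ell$, and is supported on the nodes that begin with $\nu_\ell$. These functionals have disjoint supports, which proves the claim.

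Now take $\tau=\nu_\ell$. Among all the $y_{\nu,n}$, only the $y_j$ are nonzero on $e_\tau$, and $y_j(e_\tau)=\kappa_j$. Their cutoffs equal 1 at $x(s)$, and $\kappa_j\psi''(\omega_j)=|\psi''(\omega_j)|$ there. Since $\sum\eta_{\nu,n}\le1$, termwise differentiation with (8) gives, for almost every $s$,

$$\Big|v_\tau'-\sum_{j<\ell}\big(\kappa_jy_j'+|\psi''(\omega_j)|\,\delta_j\omega_j'\big)\Big|\le L.$$

Except on $\psi$, primes denote derivatives along the path. We have $y_j'=\theta t'+\delta_j\omega_j'$ and $\varphi_s(x')-v_\tau'\le4L$. Therefore

$$\sum_{j<\ell}\big[\alpha\theta\,t'+\delta_j(\Psi\circ\omega_j)'\big]\le5L+\sum_{I\ni s}R_I(x').$$

Integrate over $[0,1]$. A remaining pair $(\nu,n)$ contributes exactly on $S_{\nu,n}$, so the terms containing $\Psi$ total at most $\sum M_{\nu,n}\delta_{\nu,n}\le1$ in absolute value. By (10), (11) and $\int t'=1$,

$$\alpha\,m^{1/3}\Big(1-\int_{t^{-1}(E_m)}|t'|\,ds\Big)\le\alpha\theta\int_0^1\ell(s)\,t'(s)\,ds\le9L+2.\tag{12}$$

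*Step 5: conclusion.* Let $T$ be the disjoint union of the trees $T_m$ for $m=8,8^2,8^3,\dots$. The space $X=\mathbb R\oplus_1\ell_1(T)$ is isometric to $\ell_1$. Put

$$f(t,\sigma)=\sum_mf_m(t,\sigma|_{T_m}).$$

By (9), $f\in\Gamma_0(X)$ and $f$ is finite on the $t$-axis. By the Brøndsted–Rockafellar theorem, $\operatorname{dom}\partial f$ is dense in $\operatorname{dom}f$. So $G_f$ contains a point with $t<0$ and a point with $t>1$.

Suppose that a rectifiable path in $G_f$ joins them. After restriction and reparametrization, we have an $L$-Lipschitz path $(x(s),v(s))$ in $G_f$ with $t(0)=0$, $t(1)=1$ and $0\le t(s)\le1$. For $\tau\in T_m$, only $f_m$ depends on $\sigma_\tau$, and hence

$$\langle v(s),e_\tau\rangle=Df_m(t(s),\sigma(s)|_{T_m})\,e_\tau.$$

Steps 3 and 4 therefore apply to the projection of $x(s)$ on $X_m$ for every $m\ge L$ in our sequence, always with the same function $t(s)$.

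Let $N(u)$ be the number of solutions of $t(s)=u$. By the area formula, $N$ is integrable and

$$\int_{t^{-1}(E_m)}|t'|\,ds=\int_{E_m}N(u)\,du.$$

This tends to zero because $|E_m|\le2/m$, which contradicts (12) for large $m$. ∎

We have not determined the exact class of spaces in which the conclusion of Theorem 9 holds.
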